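# One-Shot Sketches for Low Rank Approximation Beyond Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Wagner and Woodruff showed that two random CountSketch patterns, with values computed from a matrix $A$, give a rank-$k$ approximation of $A$ with excess error $\epsilon\|A\|_F^2$ using $\mathrm{poly}(k,1/\epsilon,\log n)$ rows. We give a new choice of values that uses $m=O(k/\epsilon)$ rows and has excess error $\epsilon\sum_{i=\Theta(m)}^{\Theta(mk)}\sigma_i(A)^2$. The error depends only on a bounded window of singular values, whereas relative error charges the entire tail.

For $k$ above an absolute constant, we prove that this window is optimal for every tail spectrum, up to constant factors in $m$ and in the error. We also prove that oblivious sketches and row selection cannot avoid the far tail. The same sketch gives relative error in the Schatten $p$-norm with the optimal $\Theta(k^{p/2}/\epsilon)$ rows, for each fixed $p\ge2$. A regularized version works simultaneously for all test matrices near the training matrix.

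## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and let $A_k$ be its best rank-$k$ approximation. Given a sketching matrix $S\in\mathbb R^{m\times n}$, let $P$ be the orthogonal projection onto the row space of $SA$. The SCW algorithm [21, 4, 5] outputs the best rank-$k$ approximation of $AP$. Its excess error is
$$\mathrm{err}(S,A)=\|A-\mathrm{SCW}(S,A)\|_F^2-\|A-A_k\|_F^2 .$$

In data-driven sketching [14], the positions of the nonzeros of $S$ are random and their values are learned. A *random $s$-layer pattern* splits the $m$ rows of $S$ into $s$ layers of equal size. For each column $i$ and layer $t$, it allows one independent, uniformly random position $h_t(i)$ in that layer. *Block* $j$ is the set of columns allowed in row $j$.

Indyk, Wagner and Woodruff [15, Theorem 2.1] take two independent layers and fill each row of $S$ with a sampled singular vector of the corresponding block of $A$. With $m=\mathrm{poly}(k,1/\epsilon,\log n)$, they obtain $\mathrm{err}(S,A)\le\epsilon\|A\|_F^2$ with probability $0.99$. We determine how small the error can be made on such patterns.

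### 1.1 Our Results

Throughout, $c,C,C_0,C_1,\ldots$ are positive universal constants, and the unnumbered ones may change between occurrences. We write $\|\cdot\|$ for the Euclidean and spectral norms. Define
$$\lambda(r)=\frac1r\sum_{i=r+1}^{r+\lceil rk/s\rceil}\sigma_i^2,\qquad \lambda_\infty(r)=\frac1r\sum_{i>r}\sigma_i^2 .$$

**Theorem 1.1.** *Let $2\le s\le k\le\min\{n,d\}$, let $m\ge C_0k$ be a multiple of $s$, and put $r=\lfloor m/C_0\rfloor$. Given $A$ and a random $s$-layer pattern, the algorithm of Section 2 computes in polynomial time a matrix $S$ supported on the pattern such that, with probability at least $0.99$,*
$$\|A_k(I-P)\|^2\le C\lambda(r)\qquad\text{and}\qquad \mathrm{err}(S,A)\le Ck\,\lambda(r).$$

In particular, for $\epsilon\in(0,1]$, two layers with $m=O(k/\epsilon)$ rows give
$$\mathrm{err}(S,A)\le\epsilon\sum_{i=r+1}^{r+\lceil rk/2\rceil}\sigma_i^2\ \le\ \epsilon\|A-A_k\|_F^2,\qquad r=\Theta(k/\epsilon).$$
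If $k\le s$, zero error is possible: place the $t$-th left singular vector of $A$ in layer $t$.

The next theorem gives a matching lower bound, along with larger lower bounds for the two standard alternatives.

**Theorem 1.2.** *Let $m\ge k$ and $r=C_1m$. Prescribe any $\sigma_1\ge\cdots\ge\sigma_n\ge0$ with $\sigma_k^2\ge2\sigma_{k+1}^2$. Fix one of the following classes of $m\times n$ sketches, with its associated quantity $\Lambda$.*

1. *(Learned values.) All matrices supported on a pattern that is drawn from a fixed distribution and has at most $s$ positions per column, where $k\ge C_1s$. Here $\Lambda=\lambda(r)$.*
2. *(Oblivious sketching.) One matrix, possibly dense, drawn from a fixed distribution. Here $\Lambda=\lambda_\infty(r)$.*
3. *(Row selection.) All matrices with at most $m$ nonzero columns. Here $\Lambda=\lambda_\infty(r)$.*

*There is an $A\in\mathbb R^{n\times n}$ with the prescribed singular values such that, with probability at least $0.99$, every $S$ in the class satisfies*
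$$2\,\mathrm{err}(S,A)\ \ge\ \|A_k(I-P)\|_F^2\ \ge\ ck\min\{\sigma_k^2,\Lambda\}.$$

To compare the theorems, let $k\ge C_1s$, fix any tail $\sigma_{k+1},\ldots,\sigma_n$, and take the worst matrix with that tail. The best error attainable on a random $s$-layer pattern then lies between $ck\lambda(C_1m)$ and $Ck\lambda(\lfloor m/C_0\rfloor)$.

For example, suppose the tail consists of ones. Our two-layer sketch has error $O(k^2)$ with $O(k)$ rows, for every $n$. Oblivious sketches and row selection have worst-case error $\Omega(kn/m)$ once $n\ge Cm$.

The window also yields dimension-free bounds in the spectral norm and the Schatten norms $\|\cdot\|_{S_p}$.

**Theorem 1.3.** *In the setting of Theorem 1.1, with probability at least $0.99$ one can compute a matrix $\hat A$ of rank at most $k$, with rows in the row space of $SA$, such that for all $2\le p<\infty$,*
$$\|A-\hat A\|^2\le\frac{Ck}{s}\,\sigma_{k+1}^2,\qquad \|A-\hat A\|_{S_p}^p\le\Big(1+\frac sm\Big(\frac{Ck}{s}\Big)^{p/2}\Big)\|A-A_k\|_{S_p}^p .$$
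*Conversely, if $k\ge Cs$, there is an $A$ for which, with probability at least $0.99$, the reverse inequalities hold with $c$ in place of $C$, for every $S$ on the pattern and every such $\hat A$. For classes 2 and 3 and any $n\ge Cm$, the corresponding lower bound on the Schatten factor is $1+\frac kn(cn/m)^{p/2}$.*

Thus, for fixed $p\ge2$ and $k\ge C$, a two-layer pattern needs $\Theta(k^{p/2}/\epsilon)$ rows for relative error $1+\epsilon$. Classes 2 and 3 need $\Omega(n^{1-2/p})$ rows.

The theorem of [15] concerns only the training matrix. Ours extends to a neighborhood of it, even if the test matrix is chosen after seeing $S$.

**Theorem 1.4.** *In the setting of Theorem 1.1, fix $\eta>0$ and run the algorithm on $[A\ \ \eta I_n]$. With probability at least $0.99$, all $A'$ with $\|A'-A\|\le\eta$ simultaneously satisfy*
$$\mathrm{err}(S,A')\le Ck\Big(\lambda(r)+\frac ks\,\eta^2+\eta\,\sigma_{k+1}\Big),$$
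*where $\lambda(r)$ and $\sigma_{k+1}$ refer to $A$.*

### 1.2 Related Work

**Relative error.** The bound $\mathrm{err}(S,A)\le\epsilon\|A-A_k\|_F^2$ is attained with $O(k/\epsilon)$ rows by dense oblivious sketches [4] and by row selection [3, 10]. CountSketch attains it with $O(k^2+k/\epsilon)$ rows; see [24]. Epperly and Webber [9] recently found the exact minimax error of the randomized SVD over oblivious sketches. Huang, Rudelson and Tikhomirov [13] showed that standard oblivious sketches with constant sparsity and $O(k)$ rows fail to be subspace injections with constant distortion.

The quantity $\lambda_\infty$ appears in the sharp bound of Dolbeault, Krieg and Ullrich [8] on recovery from $O(r)$ samples. Parts 2 and 3 of Theorem 1.2 are prescribed-spectrum counterparts of known lower bounds [7, 3, 23, 9], and we include them for comparison. The main new results are the truncation from $\lambda_\infty$ to $\lambda$ and its optimality.

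**Learned sketches.** Work following [14, 15] includes generalization bounds [1, 20] and methods that also learn the positions [17, 20]. We keep the positions random.

**Techniques.** We use the row selection theorem of Cohen, Nelson and Woodruff [6], which builds on [2], inside a weighted least squares argument of the kind used in [8]. Giving important rows their own blocks appears in [17]. We achieve it on a random pattern by cuckoo hashing [19]. Our use of $\ell_1$ norms to avoid logarithmic losses is in the spirit of Mendelson's small-ball method [18]. Sign-pattern counting was applied to learned sketches in [1], and covering numbers of polynomial images are studied in [25].

## 2 The Algorithm

Let $o_1,\ldots,o_n$ be a full orthonormal basis of left singular vectors of $A$, in order. Let $U$ consist of the first $k$ of them and $W$ of the first $\min\{2r,n\}$. Put $R=(I-WW^T)A$, and let $u_i\in\mathbb R^k$ be the $i$-th row of $U$.

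1. **Classify.** Call $i$ *heavy* if $\|u_i\|^2\ge s/r$, and *light* otherwise. Let $D$ be diagonal with $D_{ii}=\min\{1,\sqrt{r/s}\,\|u_i\|\}$.
2. **Select.** Using $DW$ and $DR$, compute the set $J$ of $O(r)$ indices given by Lemma A.6.
3. **Match.** Assign each $i\in J$ to a distinct block that contains it, and fail if this is impossible. If $i$ is assigned to block $j$, set row $j$ of $S$ to $e_i^T$. The unassigned blocks are *free*.
4. **Fill.** Draw independent standard Gaussian vectors $g_1,\ldots,g_m\in\mathbb R^k$. For each free block $j$ and each light $i$ in it, set $S_{ji}=\langle g_j,u_i\rangle$. All remaining entries are zero.

**Why the values must change.** The sampling rule analyzed in [15] cannot achieve even relative error. Take $k=2$, with $n/2$ rows equal to $(1,0)$ and $n/2$ rows equal to $(0,\tau)$, where $\tau^2=1/(10m)$. For large $n$, with high probability every block has at most twice as many rows of the second kind as of the first. Each block then samples the second direction with probability at most $2\tau^2$. So with constant probability no block samples it, and the error is $\Omega(\|A\|_F^2/m)$ although $A=A_2$.

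**Limitations.** Unlike that rule, our algorithm uses the SVD of the whole training matrix. The constants are large and have not been optimized. In Theorem 1.3, $\hat A$ need not be the output of SCW, which optimizes the Frobenius norm.

## A Proof of Theorem 1.1

Write $\lambda=\lambda(r)$ and $w=\lceil rk/s\rceil$. We take $C_0$ to be a sufficiently large even integer. Then $k\le r\le w\le 2rk/s$ and $r\le m\le2C_0r$. We prove a stronger statement, which is also used in Section C.

**Theorem A.1** (strengthening of Theorem 1.1)**.** *With probability at least $0.99$ there is an $L\in\mathbb R^{k\times n}$, with rows in the row space of $S$, such that*
$$(L-U^T)A=LR\qquad\text{and}\qquad\|LR\|^2\le C\lambda .$$

The plan is to show that whenever $S$ annihilates a vector $x=W\beta+Ry$, the component $U^Tx$ is small compared with $y$, however large $\beta$ is.

### A.1 Preliminaries

We use three known results.

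**Lemma A.2** ([4, 24])**.** *$\mathrm{SCW}(S,A)$ minimizes $\|A-X\|_F$ over matrices $X$ of rank at most $k$ with rows in the row space of $SA$.*

**Theorem A.3** ([6, Section 4])**.** *Given a matrix $X$, a number $r\ge1$ and $\delta\in(0,1/2)$, a deterministic polynomial time algorithm finds a diagonal matrix $T$ with $O(r/\delta^2)$ nonzero entries such that*
$$\|(TX)^T(TX)-X^TX\|\le\delta\big(\|X\|^2+\|X\|_F^2/r\big).$$

**Lemma A.4.** *For independent random vectors $z_j$ with finite second moments,*
$$\mathbb E\sup_{\|y\|\le1}\Big|\sum_j\big(|\langle z_j,y\rangle|-\mathbb E|\langle z_j,y\rangle|\big)\Big|\le4\Big(\sum_j\mathbb E\|z_j\|^2\Big)^{1/2}.$$

*Proof.* Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] bound the left side by $4\,\mathbb E\|\sum_j\varepsilon_jz_j\|$, where the $\varepsilon_j$ are independent uniform signs. Now apply Cauchy–Schwarz. □

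### A.2 Row Classification

The squared weights $D_{ii}^2$ sum to at most $w$, regardless of $n$. This is what removes the far tail.

**Lemma A.5.** *$\|DR\|^2\le\|R\|^2\le\lambda$ and $\|DR\|_F^2\le r\lambda$.*

*Proof.* Since $w\ge r$, we have $r\lambda\ge r\sigma_{2r+1}^2=r\|R\|^2$. Also $\|D\|\le1$, which gives the first claim. For the second, write
$$\|DR\|_F^2=\sum_{i>2r}\sigma_i^2\|Do_i\|^2 .$$
The coefficients $\|Do_i\|^2$ lie in $[0,1]$, and their sum is at most $\|D\|_F^2\le(r/s)\|U\|_F^2\le w$. Because the singular values are nonincreasing, the right side is at most $\sum_{i=2r+1}^{2r+w}\sigma_i^2\le r\lambda$. □

#### A.2.1 Selected Rows

**Lemma A.6.** *One can compute, deterministically from $A$, a set $J$ with $|J|\le C_2r$ and a matrix $B\in\mathbb R^{n\times d}$ with*
$$\|B\|\le3\sqrt\lambda,\qquad\|B\|_F\le4\sqrt{r\lambda},$$
*such that every vector $x=W\beta+Ry$ that vanishes on $J$ satisfies $Dx=By$. The constant $C_2$ does not depend on $C_0$.*

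*Proof.* Let the columns of $Q$ be an orthonormal basis of the column space of $DW$, and put $X=[Q\ \ DR/\sqrt\lambda]$. If $\lambda=0$, then $R=0$ and we omit the second part of $X$. Lemma A.5 gives $\|X\|^2\le2$ and $\|X\|_F^2\le3r$.

Apply Theorem A.3 with $\delta=1/10$, and let $J$ be the support of the diagonal of $T$. The Gram matrices of $TX$ and $X$ differ by at most $1/2$ in norm. Comparing their diagonal blocks gives
$$(TQ)^T(TQ)\succeq\tfrac12I,\qquad\|TDR\|^2\le\tfrac32\lambda .$$
Define
$$B=DR-Q(TQ)^+TDR .$$
The subtracted matrix has rank at most $2r$ and norm at most $\sqrt{3\lambda}$. With Lemma A.5, this gives both bounds on $B$.

Now let $x=W\beta+Ry$ vanish on $J$, and write $Dx=Qv+DRy$. Since $TDx=0$ and $TQ$ has full column rank, $v=-(TQ)^+TDRy$. Hence $Dx=By$. □

**Lemma A.7.** *The matching in step 3 exists with probability at least $0.999$, and it leaves at least $m/2$ free blocks.*

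*Proof.* Taking $C_0\ge100C_2$ ensures $|J|\le m/100$, which gives the second claim.

Fix two disjoint groups of $\lfloor s/2\rfloor$ layers. Each group has $m'\ge m/3$ blocks. For each $i\in J$, choose a random layer from each group, and join the two blocks that contain $i$ in those layers. Since $J$ does not depend on the pattern, this produces $|J|$ independent uniform edges in a bipartite multigraph with $m'$ vertices per side.

The expected number of cycles of length $2\ell$ is at most $(|J|/m')^{2\ell}$, where a pair of parallel edges counts as a cycle. The probability of any cycle is therefore at most $\sum_{\ell\ge1}0.03^{2\ell}<0.001$. If there is no cycle, root each tree and assign every edge to its endpoint farther from the root. □

#### A.2.2 Light Rows

Let $b_i$ be the $i$-th row of $B$. Let $\hat u_i=u_i/\|u_i\|$, or any unit vector if $u_i=0$. Let $\delta_{ji}$ indicate that $i$ is in block $j$, so that $\mathbb E\delta_{ji}=s/m$. The fluctuations of the blocks are described by the matrix $Z\in\mathbb R^{m\times d}$ with rows
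$$Z_j=\sum_{i\text{ light}}\Big(\delta_{ji}-\frac sm\Big)\langle g_j,\hat u_i\rangle\,b_i .$$
We measure it in the norm $\|Z\|_{2\to1}=\sup_{\|y\|\le1}\|Zy\|_1$.

**Lemma A.8.** *$\mathbb E\|Z\|_{2\to1}\le76\sqrt{ms\lambda}$.*

*Proof.* All sums over $i$ range over the light indices. Put $M_{ji}=\langle g_j,\hat u_i\rangle e_jb_i^T$. Conditionally on the $g_j$, the matrix $Z$ is the centered sum of the independent matrices $M_{h_t(i),i}$. By symmetrization,
$$\mathbb E\|Z\|_{2\to1}\le2\,\mathbb E\Big\|\sum_{t,i}\varepsilon_{ti}M_{h_t(i),i}\Big\|_{2\to1},\tag{1}$$
where the $\varepsilon_{ti}$ are independent uniform signs.

We compare this sum with a matrix whose rows are independent. Let the $\xi_{ji}$ be independent, equal to $1$ and $-1$ with probability $s/(2m)$ each, and zero otherwise. Put $Z'=\sum_{j,i}\xi_{ji}M_{ji}$.

For each pair $(t,i)$, some $j$ in layer $t$ has $\xi_{ji}\ne0$ with probability $\rho=1-(1-s/m)^{m/s}\ge1/2$. In that case choose such a $j$ uniformly and set $(h_t(i),\varepsilon_{ti})=(j,\xi_{ji})$. Otherwise draw $(h_t(i),\varepsilon_{ti})$ uniformly. The pair is uniform in both cases, so $(h,\varepsilon)$ has the distribution used in (1). The unchosen $\xi_{ji}$ have symmetric signs, and therefore
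$$\mathbb E[Z'\mid h,\varepsilon,g]=\rho\sum_{t,i}\varepsilon_{ti}M_{h_t(i),i}.$$
Jensen's inequality and (1) give $\mathbb E\|Z\|_{2\to1}\le4\,\mathbb E\|Z'\|_{2\to1}$.

The rows $z_j$ of $Z'$ are independent. They satisfy $\mathbb E\langle z_j,y\rangle^2\le\frac sm\|By\|^2$ and $\mathbb E\|z_j\|^2\le\frac sm\|B\|_F^2$. By Lemmas A.4 and A.6, and since $r\le m$,
$$\mathbb E\|Z'\|_{2\to1}\le\sqrt{ms}\,\|B\|+4\sqrt s\,\|B\|_F\le19\sqrt{ms\lambda}.\qquad\square$$

**Lemma A.9.** *Fix a pattern for which step 3 succeeds. With probability at least $0.999$, every $\alpha\in\mathbb R^k$ satisfies $\sum_{j\text{ free}}|\langle g_j,\alpha\rangle|\ge\frac m4\|\alpha\|$.*

*Proof.* The set of $f\ge m/2$ free blocks is independent of the $g_j$. For a unit vector $\alpha$, the sum has mean $f\sqrt{2/\pi}$. By Lemma A.4 and Markov's inequality, with probability at least $0.999$ it deviates from its mean by at most $4000\sqrt{fk}$ for all unit $\alpha$. For large $C_0$ this deviation is at most $f/4$, so the sum is at least $f/2$. □

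### A.3 Recovering Top Directions

**Lemma A.10.** *With probability at least $0.99$, every $x=W\beta+Ry$ with $Sx=0$ satisfies $\|U^Tx\|\le C\sqrt\lambda\,\|y\|$.*

*Proof.* Assume the conclusions of Lemmas A.7 and A.9, and assume $\|Z\|_{2\to1}\le76000\sqrt{ms\lambda}$. By Lemma A.8 and Markov's inequality, the total failure probability is at most $0.003$.

Let $Sx=0$. The matched rows of $S$ force $x$ to vanish on $J$, so $Dx=By$ by Lemma A.6. Heavy indices have $D_{ii}=1$, and hence
$$\Big\|\sum_{i\text{ heavy}}x_iu_i\Big\|\le\|Dx\|\le3\sqrt\lambda\,\|y\|.\tag{2}$$

It remains to bound $\alpha=\sum_{i\text{ light}}x_iu_i$. A light index has $u_i=\sqrt{s/r}\,D_{ii}\hat u_i$, so $x_iu_i=\sqrt{s/r}\,\langle b_i,y\rangle\hat u_i$. For each free block $j$ it follows that
$$0=(Sx)_j=\sum_{i\text{ light}}\delta_{ji}\langle g_j,x_iu_i\rangle=\frac sm\langle g_j,\alpha\rangle+\sqrt{\frac sr}\,(Zy)_j .$$
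Sum absolute values over the free blocks and apply Lemma A.9:
$$\frac s4\|\alpha\|\le\sqrt{\frac sr}\,\|Zy\|_1\le76000\,s\sqrt{\frac{m\lambda}r}\,\|y\| .$$
Since $m\le2C_0r$, we get $\|\alpha\|\le C\sqrt\lambda\|y\|$. Adding (2) proves the lemma. □

### A.4 Putting Everything Together

Assume the event of Lemma A.10, and let $\mathcal K=\{(\beta,y):SW\beta+SRy=0\}$. Since $U^TR=0$, the lemma says that $\|U^TW\beta\|\le C\sqrt\lambda\|y\|$ on $\mathcal K$. In particular, on $\mathcal K$ the vector $U^TW\beta$ is a linear function of $y$ alone. Write this function as $-Fy$, and extend $F$ by zero on the orthogonal complement of its domain. Then $\|F\|^2\le C\lambda$.

The matrix $[U^TW\ \ F]$ vanishes on the kernel of $[SW\ \ SR]$, so it equals $Y[SW\ \ SR]$ for some $Y$. Put $L=YS$. Then $LW=U^TW$ and $LR=F$. As $A=WW^TA+R$, we obtain $(L-U^T)A=LR=F$. This proves Theorem A.1. Both $F$ and $Y$ can be found by solving linear systems.

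Now set
$$\hat A=ULA=A_k+UF .$$
It has rank at most $k$, and its rows lie in the row space of $SA$. Since $U^T(A-A_k)=0$,
$$(A-\hat A)^T(A-\hat A)=(A-A_k)^T(A-A_k)+F^TF.\tag{3}$$
Taking traces and applying Lemma A.2 gives $\mathrm{err}(S,A)\le\|F\|_F^2\le Ck\lambda$. Finally, $\hat A(I-P)=0$ implies $\|A_k(I-P)\|\le\|F\|$. This proves Theorem 1.1. □

## B Proof of Theorem 1.2

We hide a random sign matrix in the top singular space of $A$. Recovering that space requires a matrix of the form $YS$ to correlate with the signs, and such matrices have too few parameters.

### B.1 Preliminaries

**Lemma B.1.** *Let $\Phi:\mathbb R^q\to\mathbb R^\ell$ have polynomial coordinates of degree at most two, and let $G$ be uniform in $\{\pm1\}^\ell$. Then*
$$\mathbb E\sup_{\theta:\,\Phi(\theta)\ne0}\frac{|\langle G,\Phi(\theta)\rangle|}{\|\Phi(\theta)\|}\le C\sqrt q .$$

*Proof.* Let $\mathcal X$ be the set of unit vectors $\Phi(\theta)/\|\Phi(\theta)\|$. Associate with $x\in\mathcal X$ the halfspace $\{z:\langle z,x\rangle>0\}$. By Warren's theorem [22], any $v\ge q$ polynomials of degree at most two in $q$ variables realize at most $(Cv/q)^q$ sign vectors. Apply this to the polynomials $\langle z_i,\Phi(\theta)\rangle$. Shattering $v\ge q$ points $z_i$ requires $2^v\le(Cv/q)^q$, so the halfspaces have VC dimension $V=O(q)$.

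Haussler's theorem [12] states that, under any probability measure, a family of VC dimension $V$ whose pairwise symmetric differences have measure at least $\delta$ has at most $e(V+1)(2e/\delta)^V$ members. Under the standard Gaussian measure, the halfspaces of $x$ and $x'$ differ on a set of measure $\angle(x,x')/\pi\ge\|x-x'\|/\pi$. Hence $\mathcal X$ has a $\delta$-net of size $(C/\delta)^{Cq}$ for every $\delta\in(0,2]$.

The process $x\mapsto\langle G,x\rangle$ has subgaussian increments in the Euclidean metric. Dudley's inequality [16] bounds the expectation by $1+C\int_0^2\sqrt{q\log(C/\delta)}\,d\delta=O(\sqrt q)$. □

We also use the bound $\mathbb E\|XG\|\le\sqrt{\pi/2}\,(\|X\|_F+\sqrt k\|X\|)$ for a uniform sign matrix $G$ with $k$ columns. The Gaussian version, without the factor $\sqrt{\pi/2}$, is [11, Proposition 10.1]. The sign version follows by conditioning on the signs of the Gaussian entries and applying Jensen's inequality.

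### B.2 The Hard Instance

We may assume $\Lambda>0$, so $n>r$ and $\sigma_{r+1}>0$. Everything below holds for any $C_1\ge2$ until we fix its value at the end of this subsection.

Let $w'=\lfloor mk/s\rfloor$ in class 1, and $w'=n$ in classes 2 and 3. Put $N=\min\{n,r+w'\}-k$ and define
$$\gamma_i=\begin{cases}\sigma^2_{\max\{i+k,\,r+1\}}&i\le N,\\0&N<i\le n,\end{cases}\qquad\Gamma=\mathrm{diag}(\gamma_i).$$
The $\gamma_i$ are nonincreasing, and $\gamma_i\le\sigma_{k+i}^2$. Their sum $\mu=(r-k)\sigma_{r+1}^2+\sum_{i=r+1}^{r+w'}\sigma_i^2$ satisfies
$$\mu\ge r\gamma_1/2\qquad\text{and}\qquad\mu\ge m\Lambda/4.\tag{4}$$
The first bound holds because $r\ge2k$, and the second is immediate in classes 2 and 3. In class 1, let $w=\lceil rk/s\rceil$. The first $w'$ terms of the sum $r\lambda(r)$ carry at least a fraction $w'/w\ge m/(4r)$ of it.

Draw $G$ uniformly from $\{\pm1\}^{n\times k}$ and put $H=\Gamma^{1/2}G/\sqrt\mu$, so that $\|H\|_F^2=k$. Choose $U\in\mathbb R^{n\times k}$ with orthonormal columns whose span contains the columns of $H$, and let $\Pi=UU^T$. Complete $U$ to an orthogonal matrix $O$ using eigenvectors of the compression of $\Gamma$ to the range of $I-\Pi$, in decreasing order of eigenvalue. Set
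$$A=O\,\mathrm{diag}(\sigma_1,\ldots,\sigma_n).$$
By interlacing, the $i$-th eigenvalue of the compression is at most $\gamma_i\le\sigma_{k+i}^2$. Hence
$$AA^T\succeq\sigma_k^2\Pi+(I-\Pi)\Gamma(I-\Pi)\succeq\tfrac12\Gamma.\tag{5}$$
The last step uses $\Gamma\preceq2\Pi\Gamma\Pi+2(I-\Pi)\Gamma(I-\Pi)$ and $\gamma_1\le\sigma_k^2$.

**Claim B.2.** *There is a universal integer $K\ge1$, independent of $C_1$, with the following property. For each realization of the class, with probability at least $0.99$ over $G$, we have $\|H\|\le K$ and*
$$|\mathrm{tr}(YS\Gamma^{1/2}G)|\le K\sqrt{3mk}\;\|YS\Gamma^{1/2}\|_F\tag{6}$$
*for all $S$ in the class and all $Y\in\mathbb R^{k\times m}$.*

*Proof.* By (4), $k\gamma_1\le\mu$. The bound at the end of Section B.1 then gives $\mathbb E\|H\|\le\sqrt{2\pi}$.

In class 1, the matrix $YS\Gamma^{1/2}$ is a quadratic function of $Y$ and of the allowed entries in the first $N$ columns of $S$. The number of parameters is at most $mk+s(r+w')\le3mk$, because $sr=C_1sm\le mk$. In class 2 it is a linear function of $mk$ parameters. In both cases we conclude by Lemma B.1 and Markov's inequality. In class 3 the matrix has at most $mk$ nonzero entries, so (6) follows from Cauchy–Schwarz. □

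The matrix $A$ depends on $G$ but not on the realization of the class. By averaging, we can fix $G$ so that the conclusions of the claim hold with probability at least $0.99$ over the class. Set $C_1=24K^2$.

### B.3 Putting Everything Together

Assume those conclusions, and let $S$ be in the class. The rows of $H^TAP$ lie in the row space of $SA$, so $H^TAP=YSA$ for some $Y$. Put $E=YS-H^T$ and $\nu=\|EA\|_F$. Since $H^TA=H^TA_k$,
$$\nu=\|H^TA_k(I-P)\|_F\le K\|A_k(I-P)\|_F.\tag{7}$$
From (5), we have $\|E\Pi\|_F\le\nu/\sigma_k$ and $\|E\Gamma^{1/2}\|_F\le\sqrt2\,\nu$. Also $\|H^T\Gamma^{1/2}\|_F^2\le k\gamma_1$. Using (6) and then (4),
$$\begin{aligned}
k=\mathrm{tr}(H^TH)&=\mathrm{tr}(YSH)-\mathrm{tr}(E\Pi H)\\
&\le K\sqrt{\frac{3mk}{\mu}}\Big(\sqrt2\,\nu+\sqrt{k\gamma_1}\Big)+\frac{\nu\sqrt k}{\sigma_k}\\
&\le\nu\sqrt k\Big(\frac{5K}{\sqrt\Lambda}+\frac1{\sigma_k}\Big)+Kk\sqrt{\frac{6m}{r}} .
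\end{aligned}$$
The last term equals $k/2$. Therefore $\nu^2\ge ck\min\{\sigma_k^2,\Lambda\}$, and (7) gives the second inequality of the theorem.

For the first inequality, write $\mathrm{SCW}(S,A)=AP'$, where $P'\preceq P$ is an orthogonal projection of rank at most $k$. Let $v_i$ be the right singular vectors of $A$, and put $p_i=\|P'v_i\|^2$. Then $\sum_{i>k}p_i\le\sum_{i\le k}(1-p_i)$ and $1-p_i\ge\|(I-P)v_i\|^2$. Thus
$$\mathrm{err}(S,A)=\sum_{i\le k}\sigma_i^2(1-p_i)-\sum_{i>k}\sigma_i^2p_i\ge\sum_{i\le k}(\sigma_i^2-\sigma_{k+1}^2)(1-p_i)\ge\tfrac12\|A_k(I-P)\|_F^2.\qquad\square$$

## C Proofs of Theorems 1.3 and 1.4

### C.1 Spectral and Schatten Norms

**Upper bounds.** Take $\hat A$ from Section A.4. The right side of (3) equals
$$(A_{2r}-A_k)^T(A_{2r}-A_k)+\big(R^TR+F^TF\big).$$
The two summands act on orthogonal subspaces, because the rows of $F=LR$ lie in the row space of $R$. The $k$ largest eigenvalues of $R^TR+F^TF$ are at most $C\lambda$, by Lemma A.5. Its $(k+i)$-th eigenvalue is at most $\sigma_{2r+i}^2$, since $F$ has rank at most $k$. Consequently,
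$$\|A-\hat A\|^2\le\max\{\sigma_{k+1}^2,C\lambda\},\qquad\|A-\hat A\|_{S_p}^p\le\|A-A_k\|_{S_p}^p+k(C\lambda)^{p/2}.$$
The spectral bound follows from $\lambda\le(2k/s)\sigma_{k+1}^2$. The Schatten bound follows from the power mean inequality, applied to the $w$ terms of the window:
$$k\lambda^{p/2}\le\frac kw\Big(\frac wr\Big)^{p/2}\|A-A_k\|_{S_p}^p\le\frac{2C_0s}{m}\Big(\frac{2k}s\Big)^{p/2}\|A-A_k\|_{S_p}^p .$$

**Lower bounds.** Apply Theorem 1.2, where now $r=C_1m$, with $\sigma_{k+1}=\cdots=\sigma_n=1$ and $\sigma_k^2\ge\max\{2,\Lambda\}$. Let $\hat A$ have rank at most $k$ and satisfy $\hat AP=\hat A$.

We have $A_k(I-P)=\Pi(A-\hat A)(I-P)$. So the $k$ largest squared singular values of $A-\hat A$ have average at least $c\Lambda$, and in particular $\|A-\hat A\|^2\ge c\Lambda$. For the remaining singular values, Weyl's inequality gives $\sigma_i(A-\hat A)\ge\sigma_{k+i}$. If $c\Lambda\ge2$, the power mean inequality yields
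$$\frac{\|A-\hat A\|_{S_p}^p}{\|A-A_k\|_{S_p}^p}\ge1+\frac kn\big((c\Lambda)^{p/2}-1\big)\ge1+\frac kn\Big(\frac{c\Lambda}2\Big)^{p/2}.$$
In class 1, choose $n=r+\lceil rk/s\rceil\le3C_1mk/s$, which gives $\Lambda\ge k/s$. In classes 2 and 3, any $n\ge2r$ gives $\Lambda\ge n/(2C_1m)$. The hypotheses $k\ge Cs$ and $n\ge Cm$, respectively, ensure $c\Lambda\ge2$. Substituting proves Theorem 1.3. □

### C.2 Test Matrices

The matrix $\tilde A=[A\ \ \eta I_n]$ has the same left singular vectors as $A$, with squared singular values $\sigma_i^2+\eta^2$ for $i\le n$. Applying Theorem A.1 to $\tilde A$ gives a matrix $L$, with rows in the row space of $S$, such that
$$\|(L-U^T)\tilde A\|^2\le C(\lambda+2k\eta^2/s).$$
Let $A'=A+E$ with $\|E\|\le\eta$, and put $\Pi=UU^T$. Then $A'=\tilde A\begin{bmatrix}I\\E/\eta\end{bmatrix}$, and the second factor has norm at most $\sqrt2$. Lemma A.2, with the candidate $ULA'$, gives
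$$\|A'-\mathrm{SCW}(S,A')\|_F^2\le\|(I-\Pi)A'\|_F^2+2Ck(\lambda+2k\eta^2/s).\tag{8}$$

It remains to compare $\Pi$ with the projection $\Pi'$ onto the top $k$ left singular vectors of $A'$. Put
$$a=\|(I-\Pi')A_k\|_F^2,\qquad b=\|\Pi'(A-A_k)\|_F^2\le k\sigma_{k+1}^2 .$$
Then $a-b=\|\Pi A\|_F^2-\|\Pi'A\|_F^2\ge0$. Moreover, $(\Pi'-\Pi)A=\Pi'(A-A_k)-(I-\Pi')A_k$, and both terms have rank at most $k$. The nuclear norm of this matrix is therefore at most $\sqrt k(\sqrt a+\sqrt b)\le\sqrt k(\sqrt{a-b}+2\sqrt b)$. Expanding $A'=A+E$,
$$\begin{aligned}
\|(I-\Pi)A'\|_F^2-\|A'-A'_k\|_F^2&=\mathrm{tr}\big((\Pi'-\Pi)A'A'^T\big)\\
&\le-(a-b)+2\eta\sqrt k\big(\sqrt{a-b}+2\sqrt b\big)+k\eta^2\\
&\le2k\eta^2+4k\eta\,\sigma_{k+1}.
\end{aligned}$$
Together with (8), this is the bound of Theorem 1.4. The event we used depends only on $\tilde A$ and $S$, so the bound holds for all $A'$ at once. □
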